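\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}

\begin{document}
\title{Wolfe's Minimum-Norm-Point Method in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wolfe's method and the closely related Gilbert--Johnson--Keerthi (GJK) algorithm minimize $\|x\|^2$ over a compact convex set $P\subset\R^d$ using a linear optimization oracle, while storing at most $d+1$ points. Without a condition number for $P$, the best known bound on the number of iterations needed for accuracy $\varepsilon$ is $O(1/\varepsilon)$, whereas the known lower bounds need the dimension to grow. We show that fixing the dimension does not give linear convergence. When $d=3$, the worst-case number of iterations is $\varepsilon^{-1/3}$ up to logarithmic factors, and when $d\le2$ it is polylogarithmic. For every fixed $d\ge3$, it is $\Omega(\varepsilon^{-1+(2/3)^{\lfloor d/3\rfloor}})$ and $O(\varepsilon^{-1+2^{-d-1}})$. Thus the exponent of $1/\varepsilon$ is $1-2^{-\Theta(d)}$.
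\end{abstract}

\section{Introduction}

The minimum-norm-point problem $\min_{x\in P}\|x\|^2$ is a basic subroutine in machine learning. It underlies submodular minimization \cite{bach,cjk}, nearest-point training of support vector machines \cite{keerthi}, and kernel herding \cite{herding}. In these applications the convex set $P$ is accessed by minimizing linear functions over it. The points returned by this oracle are called \emph{atoms}.

Wolfe's method \cite{wolfe} solves the problem by adding one atom per iteration, re-optimizing the weights of the stored atoms, and discarding those whose weight is zero. In this paper, we ask how fast it converges when the dimension is fixed and nothing else is assumed about $P$.

Formally, a \emph{corral} is an affinely independent set $S\subset P$ such that the minimum-norm point of its affine hull is a convex combination of $S$ with strictly positive weights. We call this point the \emph{point of $S$}. We study algorithms of the following form.

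\begin{algorithm}[H]
\caption{Corral method}
\begin{algorithmic}[1]
\Require A point $x_0\in P$ and a linear optimization oracle for $P$.
\State $S_0\gets\{x_0\}$
\For{$k=0,1,\dots$}
\State Obtain $q_k\in\arg\min_{q\in P}\ip{x_k}{q}$, and stop if $\ip{x_k}{q_k}=\|x_k\|^2$
\State Choose a corral $S_{k+1}\subseteq S_k\cup\{q_k\}$ whose point $x_{k+1}$ has $\|x_{k+1}\|<\|x_k\|$
\EndFor
\end{algorithmic}
\end{algorithm}

There are two standard rules for Line 4. \textbf{Wolfe's rule} starts with $S=S_k\cup\{q_k\}$ and $x=x_k$. It moves $x$ towards the minimum-norm point $z$ of the affine hull of $S$, as far as $\conv S$ allows, and deletes the atoms of weight zero. This is repeated until $x=z$. The \textbf{GJK rule} \cite{gjk,gf} lets $x_{k+1}$ be the minimum-norm point of $\conv(S_k\cup\{q_k\})$ and keeps the atoms of positive weight. Both rules produce a corral of strictly smaller norm \cite{wolfe,gjk}.

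Let $x^\star$ be the minimum-norm point of $P$. The \textbf{error} at time $k$ is
\[
e_k=\|x_k\|^2-\|x^\star\|^2 .
\]
For either rule, the \textbf{worst-case complexity} in dimension $d$ is
\[
N_d(\varepsilon)=\sup\ \#\{k:e_k>\varepsilon\},
\]
where the supremum is over compact convex subsets of the unit ball of $\R^d$, oracles, and starting points. The question is whether $N_d(\varepsilon)\le C(d)\log(1/\varepsilon)$ as $\varepsilon\to0$, i.e., whether there is a linear rate that depends on the dimension alone, and if not, what the correct rate is.

\subsection{Related Work}

{\bf Upper bounds for Wolfe's method.} Wolfe \cite{wolfe} proved finite termination on polytopes. Chakrabarty, Jain and Kothari \cite{cjk} proved that the error after $k$ iterations is $O(1/k)$. Lacoste-Julien and Jaggi \cite{lj} proved a linear rate on polytopes, and Zhou, Gupta and Udell \cite{zgu} did so for limited-memory fully corrective Frank--Wolfe, of which the GJK rule is a special case. These linear rates depend on the pyramidal width of the polytope, which can be arbitrarily small in fixed dimension. They therefore give no bound on $N_d(\varepsilon)$.

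{\bf Lower bounds for Wolfe's method.} The error of any combination of $k$ vertices of the standard simplex is $\Omega(1/k)$ for $k\le d/2$ \cite{jaggi}. De Loera, Haddock and Rademacher \cite{dhr} showed that Wolfe's method with a different insertion rule can take exponentially many steps in $d$. Disser and Mosis \cite{dm} recently proved an exponential bound for the insertion rule considered here. All these results let $d$ grow, and they are compatible with $N_d(\varepsilon)\le C(d)\log(1/\varepsilon)$. Polynomial lower bounds in fixed dimension are known for the plain Frank--Wolfe method \cite{cc,halbey}, which does not re-optimize its weights. To the best of our knowledge, for Wolfe's method neither a polynomial lower bound in fixed dimension nor an improvement of the exponent in \cite{cjk} for general sets was known.

{\bf Movement of successive minimizers.} Karthick Krishna, Balasundaram and Vaze \cite{cones} showed that the minimizers of a strongly convex function over $T$ nested convex sets move a total distance of $\Theta(\sqrt T)$ in the worst case. Their upper bound combines quadratic progress with the Cauchy--Schwarz inequality, and we use the same argument in Lemma \ref{lem:basic}(b). Their lower bound is a narrow zigzag whose progress per step is the square of its width, and our trajectories have the same scaling. In our setting the constraints are not nested, and they cannot be chosen freely, since each must be the oracle's answer on one fixed set $P$.

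\subsection{Our Contributions}
\begin{enumerate}[leftmargin=*]
\item When $\boldsymbol{d=3}$, we show that $N_3(\varepsilon)=\varepsilon^{-1/3}$ up to logarithmic factors. This rules out a linear rate that depends only on the dimension. Three is the smallest dimension with polynomial complexity, since $N_2(\varepsilon)$ is polylogarithmic.
\item For {\bf every fixed $\boldsymbol d$}, we improve the $O(1/\varepsilon)$ bound to $O(d^3\varepsilon^{-1+2^{-d-1}})$.
\item We show that the gain in the exponent has to be {\bf exponentially small in $\boldsymbol d$}, by proving that $N_d(\varepsilon)=\Omega(\varepsilon^{-1+(2/3)^{\lfloor d/3\rfloor}})$ for fixed $d\ge3$. Our lower bounds hold for every rule in Line 4.
\end{enumerate}

\section{Assumptions and Notations}

All norms are Euclidean, and $\varepsilon\in(0,1)$. Unless stated otherwise, $P$ is a compact convex subset of the unit ball of $\R^d$. We put $\theta=d+1$.

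The weight of $q\in S_k$ in $x_k$ is $\lambda_q^k$. The \emph{violation} of $q\in P$ at time $j$ is $c_q(j)=\ip{x_j}{x_j-q}$, and $h_j=c_{q_j}(j)$ is the largest violation. Thus
\begin{equation}\label{eq:viol}
c_q(j)\le h_j\quad(q\in P),\qquad c_q(j)=0\quad(q\in S_j).
\end{equation}
If $x_k\neq0$, then $S_k$ lies in a hyperplane that misses the origin, so it is linearly independent and $|S_k|\le d$. Whenever Line 4 is executed, $q_k\notin S_k$, and $q_k\in S_{k+1}$ because the norm decreases.

The \emph{entry time} of $q\in S_k$ is the last $j<k$ with $q_j=q$, or $-1$ if there is none. The atom belongs to all corrals from just after its entry time up to time $k$. Atoms with earlier entry times are called \emph{older}.

\section{Basic Tradeoff between Movement and Progress}

An iterate with large error must move, and moving reduces the error. The following lemma quantifies this, and relates the weights at time $k$ to the violations at an earlier time $j$.

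\begin{lemma}\label{lem:basic}
For Wolfe's rule and the GJK rule, and all times $j<k$:
\begin{enumerate}[label=(\alph*),nosep]
\item $|c_q(j)|\le3\|x_j-x_k\|$ for $q\in S_k$, and $e_j/2\le h_j\le3\|x_j-x_{j+1}\|$.
\item $\big(\sum_{i=j}^{k-1}\|x_i-x_{i+1}\|\big)^2\le\theta(k-j)(e_j-e_k)$.
\item $E(j,k):=\sum_{q\in S_k}\lambda_q^kc_q(j)$ satisfies $\frac12(e_j-e_k)\le E(j,k)\le\theta(k-j)(e_j-e_k)$.
\end{enumerate}
\end{lemma}
The proof is given in Section \ref{app:basic}.

\begin{definition}
For $\gamma\in(0,1)$, {\bf phase} $\gamma$ is the interval of times $k$ with $\gamma<e_k\le2\gamma$. The {\bf length} of an interval of times $[i,i']$ is $i'-i$.
\end{definition}

The times with $e_k>\varepsilon$ are covered by the phases $\gamma=\varepsilon,2\varepsilon,4\varepsilon,\dots$. By Lemma \ref{lem:basic}, every time $j$ in phase $\gamma$ satisfies
\begin{equation}\label{eq:step}
\frac\gamma2\le h_j\le2,\qquad e_j-e_{j+1}\ge\frac{\gamma^2}{36\theta}.
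\end{equation}
Hence the phase has length at most $36\theta/\gamma$, which recovers the $O(1/\varepsilon)$ bound.

Part (c) shows why one can hope for more. A new atom enters with weight $E(k,k+1)/h_k$, which is small when progress is slow. The weights sum to one, so if the old atoms are eventually discarded, then small weights must be amplified by later iterations. Our upper bounds limit this amplification, and our lower bounds produce it.

\section{$d$ is at most Three}

\subsection{Upper Bound on the Number of Iterations}

\begin{theorem}\label{thm:ub3}
For Wolfe's rule and the GJK rule,
\[
N_1(\varepsilon)\le N_2(\varepsilon)=O\big(\log^7(2/\varepsilon)\big),\qquad N_3(\varepsilon)=O\big(\varepsilon^{-1/3}\log^{12}(2/\varepsilon)\big).
\]
\end{theorem}

The proof is given in Section \ref{app:ub3}. We first show that when $d=3$, an atom survives only polylogarithmically many iterations of a phase. We then examine an iteration in which the oldest atom is discarded. Passing its weight to a younger atom requires the iterates to have moved by $\Omega(\gamma^{2/3})$, which reduces the error by about $\gamma^{4/3}$.

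\subsection{Lower Bound for Any Corral Method}

In our lower bounds, $P$ is the convex hull of a finite list of vectors. The method starts at the first vector of the list, and the oracle returns the first minimizer in the list. The list depends on $\varepsilon$, but not on the rule used in Line 4.

\begin{theorem}\label{thm:lb3}
For every $\varepsilon$, there is a list in the unit ball of $\R^3$ on which every corral method has $\Omega(\varepsilon^{-1/3})$ iterates with error larger than $\varepsilon$.
\end{theorem}

The proof is given in Section \ref{app:lb}. The direction of $x_k$ travels around a small triangle many times. Each side of the triangle has a family of short atoms and a family of long atoms pointing almost the opposite way. A short atom enters with a tiny weight and sends the iterate to the next corner. A long atom then enters, makes that short atom heavy, and expels the previous short atom. Three consecutive short atoms together would reduce the norm by a constant factor, but they are never stored at the same time.

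\section{$d$ is Arbitrary}

\subsection{Upper Bound on the Number of Iterations}

\begin{theorem}\label{thm:ubd}
For Wolfe's rule and the GJK rule, $N_d(\varepsilon)=O\big(d^3\,\varepsilon^{-1+2^{-d-1}}\big)$, with an absolute implied constant.
\end{theorem}

The proof is given in Section \ref{app:ubd}. We order the atoms of one well-chosen corral from youngest to oldest. The total weight of the first $s$ atoms bounds the age of the next one, and this age in turn bounds its weight. Each of the at most $d$ rounds squares the estimate.

\subsection{Lower Bound for Any Corral Method}

\begin{theorem}\label{thm:lbd}
There is an absolute constant $c_0>0$ such that, for every integer $r\ge1$ and every $\varepsilon$, there is a list in the unit ball of $\R^{3r}$ on which every corral method has at least
\[
c_0^{\,r}\,\varepsilon^{-1+(2/3)^r}
\]
iterates with error larger than $\varepsilon$.
\end{theorem}

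The proof is given in Section \ref{app:lb}. We attach a lower-dimensional hard list to one corner of the triangle. The method works through this list on each visit to the corner, and discards all its atoms on leaving. Recursions that make an algorithm repeat a smaller instance are classical \cite{km}, and one was used for Wolfe's method in \cite{dhr}. In our recursion, three extra dimensions give polynomially many repetitions in $1/\varepsilon$.

\begin{rem}
For small $\varepsilon$, taking $r=\lceil\log_{3/2}\ln(1/\varepsilon)\rceil$ gives $\varepsilon^{-1}/\mathrm{polylog}(1/\varepsilon)$ iterations. Thus the $O(1/\varepsilon)$ bound is tight up to logarithmic factors already in dimension $O(\log\log(1/\varepsilon))$. The simplex example needs dimension $\Omega(1/\varepsilon)$.
\end{rem}

\section{Conclusion}

We showed that the worst-case complexity of Wolfe's method and of the GJK algorithm is polynomial in $1/\varepsilon$ in every fixed dimension $d\ge3$. The exponent is exactly $1/3$ for $d=3$, and it is $1-2^{-\Theta(d)}$ in general. We have not determined the exact exponent for $d\ge4$, nor optimized the logarithmic factors. Our hard sets depend on the target accuracy, and the slowest possible asymptotic rate on a single set remains open.

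\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\begin{proof}
(a) For $q\in S_k$, we have $c_q(j)=c_q(j)-c_q(k)=\ip{x_j-x_k}{x_j+x_k-q}$, and the second factor has norm at most $3$. Taking $k=j+1$ and $q=q_j$ gives the upper bound on $h_j$. Moreover, $h_j\ge\ip{x_j}{x_j-x^\star}\ge e_j/2$.

(b) We first show that $\|x_i-x_{i+1}\|^2\le\theta(e_i-e_{i+1})$. For the GJK rule, $x_{i+1}$ is the minimum-norm point of a convex set containing $x_i$, so this holds even with $1$ in place of $\theta$. For Wolfe's rule, one move from $x$ to $x'=x+t(z-x)$ has $t\in[0,1]$ and $z\perp x-z$. Hence
\[
\|x\|^2-\|x'\|^2=(2t-t^2)\|x-z\|^2\ge\|x-x'\|^2 .
\]
Every move except the last deletes an atom, so an iteration has at most $d+1$ moves. The Cauchy--Schwarz inequality over these moves gives the one-step bound. Applying it again over $i=j,\dots,k-1$ gives (b).

(c) We have $E(j,k)=\ip{x_j}{x_j-x_k}=\frac12\big(e_j-e_k+\|x_j-x_k\|^2\big)$. Now apply (b).
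\end{proof}

\section{Proof of Theorem \ref{thm:ub3}}\label{app:ub3}

Let $d\le3$, fix a phase $\gamma$, and put $\ell=\log_2(2/\gamma)$. All intervals in this section lie in this phase. Given an interval $I$, an atom is \emph{resident} if it belongs to $S_k$ for every $k\in I$, and \emph{transient} otherwise. By \eqref{eq:viol}, resident atoms contribute nothing to $E(j,k)$ for $j,k\in I$. Let $\Lambda_k$ be the total weight of the transient atoms of $S_k$.

\begin{lemma}\label{lem:count}
Let $A\ge1$, and consider blocks $[i,i']\subseteq I$ that overlap at most in their endpoints. Suppose that each block has times $k\in[i,i']$ and $t\in[i,i')$ with
\[
\Lambda_k\le A\,(e_i-e_{i'})/h_t .
\]
Then the number of blocks is $O(A\ell^2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:step}, the blocks fall into $O(\ell)$ classes, within each of which the values $h_t$ differ by a factor of at most two. Fix a class, and let $j$ be the time $t$ of its first block. For every later block of the class, Lemma \ref{lem:basic}(c) gives
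\[
\tfrac12(e_j-e_i)\le E(j,k)\le\Lambda_kh_j\le2A(e_i-e_{i'}).
\]
Thus $e_j-e_{i'}\ge(1+\frac1{4A})(e_j-e_i)$. These differences lie between $\gamma^2/(36\theta)$ and $\gamma$, so the class has $O(A\ell)$ blocks.
\end{proof}

Let $T_s$ be the largest length of an interval in which every corral has at most $s$ transient atoms.

\begin{lemma}\label{lem:turnover}
$T_1=O(\ell^2)$ and $T_2=O(\ell^6)$.
\end{lemma}
\begin{proof}
If $k-1,k\in I$, then the youngest atom $q_{k-1}$ of $S_k$ is transient, and by \eqref{eq:viol} its weight is
\begin{equation}\label{eq:young}
\lambda^k_{q_{k-1}}=E(k-1,k)/h_{k-1}.
\end{equation}
If it is the only transient atom, then $\Lambda_k\le\theta(e_{k-1}-e_k)/h_{k-1}$. Lemma \ref{lem:count} with blocks of length one gives $T_1=O(\ell^2)$.

Now let every corral of $I$ have at most two transient atoms. A transient atom lies in at most $\tau=T_1+1$ consecutive corrals of $I$, because on that subinterval it is resident. Take a block $[i,i']\subseteq I$ of length $2\tau$, and put
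\[
\Pi=2\theta\tau(e_i-e_{i'}),\qquad H=\min_{i\le t<i'}h_t .
\]
Then $E(j,k)\le\Pi$ for all $j<k$ in the block. For $k\in[i+\tau,i']$, every transient atom of $S_k$ has entry time at least $i$, and the youngest has weight at most $\Pi/H$.

Let $\sfa$ be the oldest transient atom of $S_{i+\tau}$, with entry time $j$. Let $k\ge i+\tau$ be the first time with $\sfa\notin S_{k+1}$. Then $k<i'$. We claim that
\[
\min(\Lambda_k,\Lambda_{k+1})\le3\Pi/H .
\]
This is clear if $S_k$ or $S_{k+1}$ has only one transient atom. Otherwise their transient atoms are $\{\sfa,\sfb\}$ and $\{\sfb,\sfc\}$, where $\sfb=q_{k-1}$ and $\sfc=q_k$. If $\lambda_\sfb^{k+1}\le\lambda_\sfc^{k+1}$, then $\Lambda_{k+1}\le2\Pi/H$. If not, then
\[
0\le E(j,k+1)\le\lambda_\sfb^{k+1}c_\sfb(j)+\lambda_\sfc^{k+1}h_j
\]
implies $c_\sfb(j)\ge-h_j$. Therefore
\[
\lambda_\sfa^kh_j=E(j,k)-\lambda_\sfb^kc_\sfb(j)\le\Pi+\lambda_\sfb^kh_j ,
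\]
so $\lambda_\sfa^k\le2\Pi/H$ and $\Lambda_k\le3\Pi/H$. This proves the claim.

By Lemma \ref{lem:count} with $A=6\theta\tau$, the interval $I$ contains $O(\tau\ell^2)$ consecutive blocks. Hence $T_2=O(\tau^2\ell^2)=O(\ell^6)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub3}]
If $d\le2$, the phase has length at most $T_2$. Summing over the phases gives the first bound.

Let $d=3$. Every atom lies in at most $\tau=T_2+1$ consecutive corrals of the phase. Take a block $[i,i']$ of length $2\tau$, and define $w>0$ and $\nu$ by
\[
w^2=2\theta\tau(e_i-e_{i'}),\qquad\nu=w^3/\gamma^2 .
\]
For $j<k$ in the block and $q\in S_k$, Lemma \ref{lem:basic} gives $E(j,k)\le w^2$ and $|c_q(j)|\le3w$. In particular, $\gamma/2\le h_i\le3w$. We show that $\nu\ge1/100$. Suppose otherwise.

For $k\in[i+\tau,i']$, all atoms of $S_k$ have their entry times in the block. By \eqref{eq:young}, the youngest has weight at most $2w^2/\gamma\le12\nu$. Evaluating $E(\cdot,k)$ at the entry time of the second youngest, where all older atoms have violation zero, shows that its weight is at most
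\[
\frac2\gamma\Big(w^2+3w\cdot\frac{2w^2}\gamma\Big)\le24\nu .
\]
Hence $S_k$ has three atoms, and the oldest has weight larger than $1/2$.

As in Lemma \ref{lem:turnover}, choose $k\in[i+\tau,i')$ at which the oldest atom is discarded. From oldest to youngest, write $S_k=\{\sfa,\sfb,\sfc\}$ and $S_{k+1}=\{\sfb,\sfc,q_k\}$. Let $j$ be the entry time of $\sfa$. Since $\lambda_\sfb^{k+1}>1/2$, the inequality
\[
0\le E(j,k+1)\le\lambda_\sfb^{k+1}c_\sfb(j)+(1-\lambda_\sfb^{k+1})h_j
\]
gives $c_\sfb(j)\ge-h_j$. Expanding $E(j,k)$, we get
\[
\lambda_\sfa^k\le\frac{w^2}{h_j}+\lambda_\sfb^k+\frac{3w\lambda_\sfc^k}{h_j}\le12\nu+24\nu+12\nu<\frac12 ,
\]
a contradiction.

Thus every block reduces the error by $\Omega(\gamma^{4/3}/\tau)$. The total reduction within the phase is at most $\gamma$, so the phase has length $O(\tau^2\gamma^{-1/3})=O(\ell^{12}\gamma^{-1/3})$. Summing over the phases completes the proof.
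\end{proof}

\section{Proof of Theorem \ref{thm:ubd}}\label{app:ubd}

\begin{proof}
Relabel the times of phase $\gamma$ as $0,\dots,n$, and assume $n\ge1$. Define $\kappa>0$ by $\kappa^2=2/(n\gamma)$, and put $R=432\,\theta^{3/2}\kappa$. Since $n\le36\theta/\gamma$, we have $R\ge100$.

{\bf Step A: Choosing a corral.} As in the proof of the rising sun lemma, let $k\in\{0,\dots,n\}$ maximize $e_k+\kappa^2\gamma^2k$. Comparing with time $n$ gives $\kappa^2\gamma^2(n-k)\le\gamma$, so $k\ge n/2$. Comparing with time $j=k-a\ge0$ gives $e_j-e_k\le\kappa^2\gamma^2a$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:sun}
\sum_{i=j}^{k-1}\|x_i-x_{i+1}\|\le\sqrt\theta\,\kappa\gamma a,\qquad E(j,k)\le\theta\kappa^2\gamma^2a^2 .
\end{equation}
List the atoms of $S_k$ with nonnegative entry times, from youngest to oldest. Let their entry times be $k-a_1,\dots,k-a_p$, where $1=a_1<\dots<a_p\le k$ and $p\le d$, and put $a_{p+1}=k+1$. Let $\lambda_s$ be the weight of the $s$-th atom, and define
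\[
\Lambda_s=\lambda_1+\dots+\lambda_s,\qquad\omega_s=1+\Lambda_s/\gamma,\qquad\omega_0=1 .
\]

{\bf Step B: Weights bound ages.} Fix $1\le s\le p$, and put $b=a_{s+1}-1$. For $k-b\le j<k$, all atoms of $S_k$ other than the first $s$ belong to $S_j$. Hence \eqref{eq:step} and Lemma \ref{lem:basic}(c) give
\[
\frac{(k-j)\gamma^2}{72\theta}\le E(j,k)\le\Lambda_sh_j\le3\Lambda_s\|x_j-x_{j+1}\| .
\]
Summing over $j$ and using \eqref{eq:sun}, we get $b^2\gamma^2/(144\theta)\le3\Lambda_s\sqrt\theta\kappa\gamma b$, i.e., $b\le R\Lambda_s/\gamma$. Therefore
\begin{equation}\label{eq:age}
a_{s+1}\le R\,\omega_s ,
\end{equation}
which also holds for $s=0$.

{\bf Step C: Ages bound weights.} At time $j=k-a_s$, the $s$-th atom has violation $h_j\ge\gamma/2$, and all older atoms of $S_k$ have violation zero. By Lemma \ref{lem:basic}(a) and \eqref{eq:sun},
\[
\lambda_s\frac\gamma2\le\theta\kappa^2\gamma^2a_s^2+3\sqrt\theta\,\kappa\gamma a_s\Lambda_{s-1}.
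\]
Together with \eqref{eq:age}, this gives
\[
\omega_s\le\omega_{s-1}+\tfrac13R^2a_s^2+\tfrac13Ra_s\omega_{s-1}\le R^4\omega_{s-1}^2 .
\]

{\bf Step D: Solving the recurrence.} By induction, $\omega_s\le R^{4(2^s-1)}$. Hence
\[
n\le2a_{p+1}\le R^2\omega_p\le(R^2)^{2^{d+1}-1}.
\]
Since $R^2=C\theta^3/(n\gamma)$ for an absolute constant $C$, we obtain $n\le(C\theta^3/\gamma)^{1-2^{-d-1}}$. Summing over the phases completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:lb3} and \ref{thm:lbd}}\label{app:lb}

We drop the unit-ball normalization until the end of this section. A \emph{run} on a list is a sequence of corrals produced by any corral method, with the starting point and the oracle described before Theorem \ref{thm:lb3}.

If a corral has point $x\ne0$, we call $y=x/\|x\|^2$ its \emph{dual point}. Directly from the definition, $S$ is a corral with dual point $y$ if and only if
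\begin{equation}\label{eq:dual}
\text{$S$ is linearly independent,\quad $y=\textstyle\sum_{q\in S}\pi_qq$ with all $\pi_q>0$,\quad $\ip yq=1$ for all $q\in S$.}
\end{equation}
At time $k$ the oracle minimizes $\ip{y_k}{q}$, and Line 4 requires $\|y_{k+1}\|>\|y_k\|$.

\begin{definition}
A list is {\bf $(N,\rho)$-hard} if its vectors have norm at most $\rho$ and first coordinate at least $1/4$, and every run on it satisfies $e_k>1/4$ and $\ip{y_k}{q_k}\le1/2$ for all $0\le k<N$.
\end{definition}

Both theorems follow from the next lemma.

\begin{lemma}\label{lem:compose}
There are absolute constants $K_0,C\ge1$ such that, for every $K\ge K_0$:
\begin{enumerate}[label=(\roman*),nosep]
\item There is a $(K/40,\ CK^{3/2})$-hard list in $\R^3$.
\item If there is an $(N,\rho)$-hard list in $\R^d$, then there is a $\big(KN/40,\ C(K^{3/2}+\sqrt K\rho)\big)$-hard list in $\R^{d+3}$.
\end{enumerate}
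\end{lemma}

Throughout, $K$ is sufficiently large and all implied constants are absolute.

\subsection{The Three-Dimensional Construction}

The construction is nearly periodic under a rotation, a device used in Hoffman's cycling example for the simplex method \cite{hoffman}. Let $v_0,v_1,v_2\in\R^2$ be unit vectors with sum zero, and let $u_n(p)=(1+2\ip{v_n}{p})/3$ be the barycentric coordinates of $p$. The indices of $u$ and $v$, and all congruences, are taken modulo $3$. We write $[s_0,s_1,s_2]_n$ for the affine function with values $s_0,s_1,s_2$ at $v_n,v_{n+1},v_{n+2}$. We write $(s_0,s_1,s_2)_n$ for the point with $(u_n,u_{n+1},u_{n+2})=(s_0,s_1,s_2)$.

Put $\sigma=1/(10\sqrt K)$. An affine function $F$ on $\R^2$ defines the vector
\[
\widehat F=(F(0),\nabla F/\sigma)\in\R^3,\qquad\text{so that}\qquad\ip{\widehat F}{(1,\sigma p)}=F(p).
\]
When we speak of sets of atoms, we identify $F$ with $\widehat F$. Further, put
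\[
m=\lfloor K/6\rfloor-2,\qquad a_n=1-3n/K\in[\tfrac12,1]\quad(0\le n\le m+2),\qquad G=[-2,2,2]_0 .
\]
The function $G$ will be used to attach the smaller list.

A set $T$ of affine functions \emph{clears} $Z\in(0,1]$ if there is a point $p$ with $\|p\|\le5$, $G(p)\ge-10$, and $F(p)>Z+1/(2K)$ for all $F\in T$.

\begin{lemma}\label{lem:clear}
Suppose that $T$ clears $Z$. Consider the vectors $(\widehat F,0)$ for $F\in T$, together with any vectors $(\widehat G,96\sqrt Kq')$ in which $q'$ has first coordinate at least $1/4$. Every convex combination of these vectors has norm at least $Z+1/(5K)$.
\end{lemma}
\begin{proof}
The vector $\big(1,\sigma p,\frac1{2\sqrt K},0,\dots,0\big)$ has squared norm at most $1+\frac1{2K}$. Its inner product with $(\widehat F,0)$ exceeds $Z+\frac1{2K}$, and its inner product with $(\widehat G,96\sqrt Kq')$ is at least $-10+12=2$. Every convex combination therefore has norm at least $(Z+\frac1{2K})/(1+\frac1{4K})\ge Z+\frac1{5K}$.
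\end{proof}

\begin{lemma}\label{lem:gadget}
There is a family $\mathcal F=\{W_0,D_1,W_1,\dots,D_m,W_m\}$ of affine functions, each with $F(0)>1/4$ and $\|\widehat F\|=O(K^{3/2})$, that has the following properties. Write
\[
\mathcal A_n=\{W_{n-2},D_{n-1},W_{n-1}\}\quad(2\le n\le m+1),\qquad\mathcal B_n=\{D_{n-1},W_{n-1},D_n\}\quad(2\le n\le m).
\]
\begin{enumerate}[label=(\alph*)]
\item Each of these triples is linearly independent. The functions of $\mathcal A_n$ all equal $a_n$ at a point $A_n=v_n+O(1/K)$. Those of $\mathcal B_n$ all equal some $b_n\in(\frac12,1)$ at a point $B_n=v_{n+1}+O(1/K)$.
\item For $2\le n\le m$, the unique smallest function of $\mathcal F$ at $A_n$ is $D_n$, and $|D_n(A_n)|<1/K$. The unique smallest at $B_n$ is $W_n$, and $W_n(B_n)<-5/2$.
\item For $2\le n\le m$, the sets $\{W_{n-2},W_{n-1},D_n\}$, $\{W_{n-2},D_{n-1},D_n\}$ and $\{D_{n-1},W_{n-1}\}$ clear $a_n$. The sets $\{D_{n-1},W_{n-1},W_n\}$ and $\{D_{n-1},D_n,W_n\}$ clear $b_n$.
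\item In every run on $\mathcal F\cup\{G\}$ that starts at $D_1$, the first two oracle answers are the unique minimizers $W_1$ and $W_0$. Both have negative inner product with the current iterate, and $S_2=\mathcal A_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first obtain everything except the uniqueness of $D_n$ in (b), with $A_n=v_n$. Step E then removes the ties.

{\bf Step A: The functions.} For $0\le n\le m$, put $w_n=a_{n+1}+K(7+\ln a_{n+1})\in[6K,8K]$ and
\begin{equation}\label{eq:W}
W_n=[w_n,a_{n+1},a_{n+2}]_n=a_{n+1}+K(7+\ln a_{n+1})\,u_n-\tfrac3K\,u_{n+2}.
\end{equation}
For $1\le n\le m$, put $D_n=[0,a_{n+1},g_n]_n$. The numbers $g_n$ are defined backwards by $g_m=a_{m+2}$ and, for $n=m,\dots,2$,
\[
\delta_n=\frac{a_{n+1}}K,\qquad\eta_n=\frac{\delta_na_n}{w_{n-1}-g_n},\qquad\mu_n=1+\delta_n-\eta_n,\qquad g_{n-1}=a_{n+1}+\frac{\eta_nw_{n-1}}{\mu_n}.
\]
If $g_n\in[0,2]$, then $0<\eta_n=O(K^{-2})$ and $g_{n-1}-a_{n+1}=(1+O(1/K))\,a_na_{n+1}/K$. By induction,
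\begin{equation}\label{eq:g}
a_{n+2}\le g_n\le a_{n+2}+1.1/K=a_{n+1}-1.9/K\qquad(1\le n\le m).
\end{equation}
Since $F(0)$ is the average of the values of $F$ at the $v_n$, the stated bounds on $F(0)$ and $\|\widehat F\|$ hold. In the frame with index $n$, five consecutive functions read
\begin{equation}\label{eq:frame}
\begin{gathered}
W_{n-2}=[a_n,w_{n-2},a_{n-1}]_n,\qquad D_{n-1}=[a_n,g_{n-1},0]_n,\qquad W_{n-1}=[a_n,a_{n+1},w_{n-1}]_n,\\
D_n=[0,a_{n+1},g_n]_n,\qquad W_n=[w_n,a_{n+1},a_{n+2}]_n .
\end{gathered}
\end{equation}
The determinants of the triples $\mathcal A_n$ and $\mathcal B_n$ in this frame are $-a_nw_{n-2}w_{n-1}+O(K)$ and $-a_na_{n+1}w_{n-1}+O(1)$, so both are nonzero. The functions of $\mathcal A_n$ equal $a_n$ at $v_n$. At $B_n=(-\delta_n,\mu_n,\eta_n)_n$, the definition of $\eta_n$ makes $W_{n-1}$ and $D_n$ equal, and the definition of $g_{n-1}$ makes $D_{n-1}$ and $W_{n-1}$ equal. Their common value $b_n=\mu_na_{n+1}+\eta_ng_n$ satisfies
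\begin{equation}\label{eq:b}
a_{n+1}<b_n\le a_{n+1}+1.1/K .
\end{equation}
This proves (a).

{\bf Step B: The smallest function.} At $v_n$, the functions $D_j$ with $j\equiv n$ vanish, and all other functions of $\mathcal F$ are at least $1/2$. At $B_n$, \eqref{eq:W} gives, for $j\equiv n$,
\[
W_j(B_n)=a_{j+1}-a_{n+1}(7+\ln a_{j+1})-3\eta_n/K .
\]
The function $a\mapsto a-a_{n+1}\ln a$ has its unique minimum at $a_{n+1}$. So the smallest of these values is attained only at $j=n$, and it is at most $-a_{n+1}(6+\ln a_{n+1})<-2.6$. For $j\not\equiv n$, we have $u_j(B_n)>0$, and hence $W_j(B_n)>0$. Finally, $D_j(B_n)\ge-O(1/K)$ for all $j$.

{\bf Step C: Clearing.} The following table proves (c). Its last column follows from \eqref{eq:g} and \eqref{eq:frame}, and in the last two rows it is to be compared with \eqref{eq:b}.
\[
\begin{array}{l|l|l}
\text{Set}&\text{Point }p&\text{Lower bound on the values at }p\\\hline
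W_{n-2},\ W_{n-1},\ D_n&(-1,1,1)_n&2a_n-O(1/K)\\
W_{n-2},\ D_{n-1},\ D_n&(-1,3,-1)_n&2a_n-O(1/K)\\
D_{n-1},\ W_{n-1}&(2,-1,0)_n&a_n+1.9/K\\
D_{n-1},\ W_{n-1},\ W_n&(1,0,0)_n&a_{n+1}+3/K\\
D_{n-1},\ D_n,\ W_n&(0,2,-1)_n&a_{n+1}+1.9/K
\end{array}
\]
In each row, the absolute values of the barycentric coordinates sum to at most $5$. Thus $\|p\|\le5$ and $G(p)\ge-10$.

{\bf Step D: The first two iterations.} For $j>i$ with $j\equiv i$, we have $\ln a_{i+1}-\ln a_{j+1}\ge a_{i+1}-a_{j+1}$. So \eqref{eq:W} gives
\begin{equation}\label{eq:first}
W_i(p)<W_j(p)\qquad\text{whenever }u_i(p)<-1/K .
\end{equation}
The iterate $x_0=\widehat D_1$ is a positive multiple of $(1,\sigma p)$, where $p=\nabla D_1/(\sigma^2D_1(0))=-100Kv_1+O(1)$. At this point, the $W_j$ with $j\equiv1$ are $-\Omega(K^2)$, the other $W_j$ are positive, and $G$ and all $D_j$ are $O(K)$. By \eqref{eq:first}, the oracle returns $W_1$. Since $\|\widehat W_1\|\ge2K$ and $\|\widehat D_1\|=O(\sqrt K)$, the next corral must be $S_1=\{D_1,W_1\}$.

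Now $x_1$ is a positive multiple of $(1,\sigma p)$ for a new point $p$, with coordinates $u_0,u_1,u_2$. Let $Z=D_1(p)=W_1(p)$. By Lemma \ref{lem:clear} and the third row of the table,
\[
Z=\|x_1\|\sqrt{1+\sigma^2\|p\|^2}\ge a_2+\tfrac1{5K}.
\]
The equation $D_1(p)=W_1(p)$ reads $w_1u_1=(g_1-a_3)u_0$. Hence $u_1=O(K^{-2}|u_0|)$ and
\[
Z-a_2=-u_0\Big(a_2-g_1+\frac{a_2}{w_1}(g_1-a_3)\Big).
\]
The factor in parentheses lies in $(0,3/K]$, so $u_0\le-1/15$. It follows that $W_0(p)\le1-6K|u_0|$, whereas $G$, all $D_j$, and the $W_j$ with $j\not\equiv0$ are at least $-O(|u_0|)$ at $p$. By \eqref{eq:first}, the oracle returns $W_0$.

With $t=a_2/w_1$, the function $(1-t)D_1+tW_1$ equals $a_2+O(1/K)$ at each $v_n$. Hence $\|x_1\|\le1+O(1/K)$. On the other hand, take inner products with $(1,\sigma p)$ for the points in the first two rows of the table, with $n=2$. This shows that the convex hulls of $\{W_0,W_1\}$ and of $\{W_0,D_1\}$ are at distance at least $2-O(1/K)$ from the origin. As $W_0\in S_2$, we conclude that $S_2=\mathcal A_2$. This proves (d).

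{\bf Step E: Removing the ties.} Let $\zeta_n=\nabla D_n$ for $1\le n\le m$, and $\zeta_n=0$ otherwise. For a small $\xi>0$, put $A_n=v_n-\xi\zeta_n$. Define new affine functions by prescribing their values at $A_n,A_{n+1},A_{n+2}$:
\[
W_n^\xi:\ \ w_n,\ a_{n+1},\ a_{n+2};\qquad\qquad D_n^\xi:\ \ -\tfrac\xi2\|\zeta_n\|^2,\ a_{n+1},\ g_n .
\]
With $K$ fixed, their coefficients differ from the old ones by $O_K(\xi)$. The functions of $\mathcal A_n$ still equal $a_n$ at $A_n$. For $j\equiv n$ with $j\ne n$, we have $A_n-A_j=\xi(\zeta_j-\zeta_n)$, and so
\[
D_j^\xi(A_n)=-\tfrac\xi2\|\zeta_j\|^2+\xi\ip{\zeta_j}{\zeta_j-\zeta_n}+O_K(\xi^2)=D_n^\xi(A_n)+\tfrac\xi2\|\zeta_j-\zeta_n\|^2+O_K(\xi^2).
\]
Here $\zeta_j\ne\zeta_n$, since $D_j$ and $D_n$ agree at $v_n$ but not at $v_{n+1}$. Thus $D_n^\xi$ is the unique smallest function at $A_n$ for small $\xi$.

By linear independence, the point $B_n$ and the value $b_n$ determined by $\mathcal B_n$ depend continuously on $\xi$. So do the minimum-norm points used in Step D. The remaining claims rest on finitely many strict inequalities between these quantities, so they persist for small $\xi$.
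\end{proof}

\subsection{Proof of Lemma \ref{lem:compose}}

\begin{proof}
The new list consists of the \emph{outer} atoms $(\widehat F,0)$ for $F\in\mathcal F$, with $D_1$ first. They are followed by the \emph{inner} atoms $(\widehat G,96\sqrt Kq')$, where $q'$ runs through the given hard list in its order. For part (i) there are no inner atoms. The bounds on the norms and on the first coordinates follow from Lemma \ref{lem:gadget}, $G(0)=2/3$ and $\|\widehat G\|=O(\sqrt K)$.

{\bf Step A: Corrals that contain a triple.} Suppose that a corral contains $\mathcal A_n$ or $\mathcal B_n$, and let $(p,Z)$ be $(A_n,a_n)$ or $(B_n,b_n)$, respectively. By linear independence, it contains no other outer atom. By \eqref{eq:dual}, its dual point $y=(y_{\rm out},y_{\rm in})$ has $y_{\rm out}=(1,\sigma p)/Z$. In particular, its point has norm at most $Z$. Lemma \ref{lem:clear} then gives the following.
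\begin{itemize}
\item[$(\ast)$] The outer atoms of the next corral are not contained in any set that clears $Z$.
\end{itemize}
Put $L=1-G(p)/Z$. The inner products of $y$ with the outer and the inner atoms are
\begin{equation}\label{eq:values}
F(p)/Z\qquad\text{and}\qquad1-L+96\sqrt K\ip{y_{\rm in}}{q'} .
\end{equation}
Summing over the inner atoms of the corral, with the positive coefficients from \eqref{eq:dual}, gives $\|y_{\rm in}\|^2=L\sum\pi_q$. So the corral has no inner atoms if $L<0$. This is the case when $p$ is near $v_1$ or $v_2$, where $G(p)=2+O(1/K)$.

{\bf Step B: The outer trajectory.} As long as no inner atom is stored, $y_{\rm in}=0$ and every inner atom looks like $\widehat G$ to the oracle. By Lemma \ref{lem:gadget}(d), $S_2=\mathcal A_2$. We show that for $2\le n\le m$, a run that reaches the corral $\mathcal A_n$ later reaches $\mathcal B_n$, and then $\mathcal A_{n+1}$.

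Suppose that the current corral contains $\mathcal A_n$. It is not optimal, since $D_n(A_n)/a_n<1$. By Lemma \ref{lem:gadget}(b), the oracle returns $D_n$ or an inner atom. If it returns an inner atom, then the next corral still contains $\mathcal A_n$, by $(\ast)$ and the first three sets in Lemma \ref{lem:gadget}(c). Corrals never repeat, so eventually the oracle returns $D_n$. By $(\ast)$ and the first two sets, the next corral contains $\mathcal B_n$.

This corral has no inner atoms. If $n\equiv0$, this follows from Step A, since $B_n$ is near $v_1$. If $n\not\equiv0$, then $G(A_n)>1$, so $D_n$ was returned at once.

At the corral $\mathcal B_n$, we have $G(B_n)\ge-2-O(1/K)>W_n(B_n)$, so the oracle returns $W_n$. By $(\ast)$ and the last two sets in Lemma \ref{lem:gadget}(c), the next corral is $\mathcal A_{n+1}$.

{\bf Step C: Repeating the smaller list.} Consider part (ii), and let $n\equiv0$ and $n\le m$. At $A_n$ we have $L\ge3-O(1/K)$. When the corral is exactly $\mathcal A_n$, all inner atoms have the value $1-L$ in \eqref{eq:values}, which is smaller than the value of every outer atom. Hence the oracle returns the first inner atom.

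While the corral consists of $\mathcal A_n$ and some inner atoms, let $S'$ be the set of the corresponding vectors $q'$, and put $y'=96\sqrt K\,y_{\rm in}/L$. Since $\mathcal A_n$ spans the outer coordinates, $S'$ is linearly independent. By \eqref{eq:dual} and \eqref{eq:values}, $S'$ is a corral of the smaller list with dual point $y'$. Moreover,
\[
\|y\|^2=\|y_{\rm out}\|^2+\frac{L^2}{96^2K}\|y'\|^2,
\]
and the inner atom corresponding to $q'$ has the value $1-L+L\ip{y'}{q'}$. Thus $\|y'\|$ strictly increases in each iteration, and every inner atom that the oracle returns corresponds to the first minimizer of $\ip{y'}{\cdot}$. In other words, the sets $S'$ form an initial segment of a run on the smaller list.

That list is $(N,\rho)$-hard. So at each time $k<N$ of this run, some inner atom has value at most $1-L/2<-0.4$, whereas all outer atoms have value at least $-2/K$. Therefore at least $N$ iterations take place before $D_n$ is returned.

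{\bf Step D: Counting.} Let $n_1=\lfloor K/12\rfloor$. The point of $\mathcal A_{n_1}$ has squared norm
\[
\frac{a_{n_1}^2}{1+\sigma^2\|A_{n_1}\|^2}\ge\frac9{16}-O(1/K).
\]
The run also reaches $\mathcal A_{m+1}$, so $\|x^\star\|^2\le a_{m+1}^2=\frac14+O(1/K)$. Hence $e_k>1/4$ until $\mathcal A_{n_1}$ is reached. At all these times, $\ip{y_k}{q_k}\le2/K$ by Lemma \ref{lem:gadget}(b) and (d).

There are at least $K/40$ multiples of three in $[3,n_1)$. Each of them accounts for at least one iteration in part (i), and for at least $N$ iterations in part (ii).
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorems \ref{thm:lb3} and \ref{thm:lbd}]
Theorem \ref{thm:lb3} is the case $r=1$ of Theorem \ref{thm:lbd}. Let $K\ge K_0$ and $C_1=2C$. Apply Lemma \ref{lem:compose} $r$ times, with the parameter $K^{(3/2)^{i-1}}$ in the $i$-th application. By induction, we obtain an $(N,\rho)$-hard list in $\R^{3r}$ with
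\[
N=40^{-r}K^{2(3/2)^r-2},\qquad\rho=C_1^{\,r}K^{(3/2)^r}.
\]
After division by $\rho$, the list lies in the unit ball, and every run has at least $N$ iterates with error larger than $1/(4\rho^2)$.

Given $\varepsilon$, define $K(r)$ by $4C_1^{2r}K(r)^{2(3/2)^r}=1/\varepsilon$. If $K(r)\ge K_0$, then the choice $K=K(r)$ gives
\begin{equation}\label{eq:final}
N=\frac1{4(40C_1^2)^r\,\varepsilon\,K(r)^2},\qquad K(r)^2\le\varepsilon^{-(2/3)^r},
\end{equation}
which is the claimed bound.

Otherwise, let $s<r$ be the largest positive integer with $K(s)\ge K_0$. Since $K(s+1)<K_0$, we have $K(s)\le C_1K_0^{3/2}$. Then \eqref{eq:final} with $s$ in place of $r$ gives at least $c_0^{\,r}/\varepsilon$ iterates in $\R^{3s}\subset\R^{3r}$, for a sufficiently small absolute constant $c_0$. If there is no such $s$, then $1/\varepsilon$ is bounded by an absolute constant, and one iterate suffices. The list consisting of a unit vector followed by the origin provides it.
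\end{proof}

\end{document}
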